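# A short convergence proof for randomized multiple row-action methods for linear feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song, Bao, Xing and Li gave linear convergence bounds for a randomized multiple row-action method (RMR) and its two-step generalization (GRMR), applied to a consistent system $Ax\le b$ without zero rows. The stepsize lies in $(0,2)$, and the relaxation parameter $\xi$ either lies in $[0,1]$ or is negative and above an explicit threshold. We derive these bounds, with the same constants and parameter ranges, from one inner-product inequality and two short inductions. No auxiliary result on recurrences is needed. For negative $\xi$ we obtain the bounds in mean square, not only in mean. The argument also closes a gap in the original proof for blocks with dependent rows. In the original statements we correct one misprinted sign and fix the starting convention that their proof uses.

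**Keywords:** linear feasibility; multiple row-action method; Kaczmarz method; momentum; mean-square convergence

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the linear feasibility problem asks for a vector $x$ with

$$Ax\le b. \tag{1.1}$$

Its solution set is written $S$. Everywhere below, $S$ is nonempty and every row of $A$ is nonzero.

Row-action methods go back to Kaczmarz [1], who solved linear equations by projecting onto one equation at a time. Strohmer and Vershynin [2] obtained a linear rate in expectation by sampling rows, and Needell and Tropp [3] did so for blocks of rows. For inequalities, the projection method is due to Agmon [4] and to Motzkin and Schoenberg [5]. Its randomized form was analyzed by Leventhal and Lewis [6].

A block of inequalities can be treated without a pseudoinverse by projecting onto a nonnegative combination of its violated rows, as in the surrogate constraint methods of Yang and Murty [7]. When the weights are the residuals, this is Polyak's subgradient step [8] for the norm of the block's positive residual. Zhu, Lei and Xie [9, Theorem 3.3] proved a linear rate for this step with greedily chosen blocks.

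Morshed, Islam and Noor-E-Alam [10] added memory to a single-row method by combining its last two updates with weights $1-\xi$ and $\xi$. Song, Bao, Xing and Li [11] applied this device to the block step and obtained the GRMR method. Their main result gives explicit linear convergence bounds for stepsizes $0<\alpha<2$, both for $0\le\xi\le1$ and for negative $\xi$ close enough to zero [11, Theorems 2 and 3]. The RMR method [11, Theorem 1] is the case $\xi=0$.

The only proof of this result that we know is the one in [11], which follows [10]. It estimates the step length by three separate computations and takes conditional expectations over pairs of indices. It then quotes two results on recurrences from [10]. One splits according to parity, and the other expresses the powers of a $2\times2$ matrix through five derived constants.

In this paper, we prove all three theorems of [11] from first principles. Three changes shorten the argument.

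1. The decrease of the distance and all the step-length estimates come from a single inequality, (3.3). The upper estimate is obtained by projecting the error onto the row space of the block, so it holds for blocks of any rank.
2. All quantities are measured in mean square. The sampling is used once, in Lemma 2, and the rest is convexity and the triangle inequality.
3. For negative $\xi$, both bounds are written in terms of one scalar sequence. Their terms then cancel in a two-line induction, which replaces the matrix lemma.

The decrease estimate itself is classical, and our proof for $\xi=0$ is essentially that of [6, 9]. The use of convexity for $\xi\ge0$, and of the increments $z^k-z^{k-1}$ for $\xi<0$, comes from [10, 11]. Our contribution is the shorter route to the exact GRMR bounds, together with the mean-square form and the repair for dependent rows.

Two points in [11] must be settled for its statements to be true. We take $z^0$ equal to the first computed update $z^1$, as its proof does, and we correct a sign in its formula for $\rho_1,\rho_2$. The closed-form bounds also require the one-step factor $h$ to be positive. When $h=0$, the method solves (1.1) in one step.

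Section 2 sets up the notation, and Section 3 contains the methods and the proofs. Section 4 explains the corrections by two small examples, and Section 5 concludes.

## 2. Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $v^+$ for the componentwise positive part. The largest and the smallest nonzero singular values are $\sigma_{\max}$ and $\sigma_{\min}$. The projection onto $S$ is $P_S$, and $d(x)=\|x-P_S(x)\|$.

All random vectors below take finitely many values. For such a vector $X$, put

$$\|X\|_{\rm ms}=\big(\mathbb E\|X\|^2\big)^{1/2},\qquad D(X)=\big(\mathbb E\,d(X)^2\big)^{1/2}.$$

Since $S$ is convex, $d^2$ is convex and $d$ is $1$-Lipschitz. Taking expectations, with Minkowski's inequality in the second case, gives

$$D\big((1-\xi)X+\xi Y\big)^2\le(1-\xi)D(X)^2+\xi D(Y)^2\qquad(0\le\xi\le1), \tag{2.1}$$

$$D(X+Y)\le D(X)+\|Y\|_{\rm ms}. \tag{2.2}$$

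The next lemma only defines the constant in the rates. Its standard proof is included for completeness.

**Lemma 1** (Hoffman [12])**.** *There is $L>0$ such that $d(x)\le L\|(Ax-b)^+\|$ for all $x\in\mathbb R^n$.*

*Proof.* Let $e=x-P_S(x)\ne0$. This vector lies in the cone generated by the rows active at $P_S(x)$. By Carathéodory's theorem, $e=A_I^T\lambda$ with $\lambda\ge0$, for a set $I$ of linearly independent active rows. Hence

$$\|e\|^2=\lambda^T(A_Ix-b_I)\le\|\lambda\|\,\|(Ax-b)^+\|\le\frac{\|e\|\,\|(Ax-b)^+\|}{\sigma_{\min}(A_I)}.$$

There are only finitely many sets $I$. ∎

Fix any such $L$, a stepsize $0<\alpha<2$, and a partition of the rows of (1.1) into nonempty blocks $A_jx\le b_j$, $j=1,\dots,s$. As in [11], set

$$\beta_{\max}=\max_j\frac{\sigma_{\max}^2(A_j)}{\|A_j\|_F^2},\qquad \beta_{\min}=\min_j\frac{\sigma_{\min}^2(A_j)}{\|A_j\|_F^2},$$

$$\mu_1=\frac1{\beta_{\max}L^2\|A\|_F^2},\qquad \mu_2=\min\Big\{1,\frac{\sigma_{\max}^2(A)}{\beta_{\min}\|A\|_F^2}\Big\},\qquad h=1-\alpha(2-\alpha)\mu_1 .$$

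Lemma 2 will show that $0\le h<1$. We abbreviate $q=\sqrt h$ and $a=\alpha\sqrt{\mu_2}$.

## 3. The multiple row-action methods and their convergence

At a point $x$, the residual and the step of block $j$ are

$$r_j=(A_jx-b_j)^+,\qquad u_j=u_j(x)=\frac{\|r_j\|^2}{\|A_j^Tr_j\|^2}\,A_j^Tr_j, \tag{3.1}$$

with $u_j=0$ when $r_j=0$. This is the step of [11], where $r_j$ padded with zeros is called $\eta_k$.

> **Algorithm 1: GRMR (RMR when $\xi=0$)**
>
> Choose $x^1=x^0\in\mathbb R^n$. For $k=1,2,\dots$:
>
> 1. Independently of the past, draw $i_k=j$ with probability $\pi_j=\|A_j\|_F^2/\|A\|_F^2$.
> 2. Set $z^k=x^k-\alpha u_{i_k}(x^k)$. If $k=1$, also set $z^0=z^1$.
> 3. Set $x^{k+1}=(1-\xi)z^k+\xi z^{k-1}$.

Write $d_0=d(x^0)$. The following lemma contains everything we need about the step and the sampling.

**Lemma 2.** *The steps (3.1) are well defined, $0\le h<1$, and for every $\xi$ and every $k\ge1$,*

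$$D(z^k)\le q\,D(x^k),\qquad \|z^k-x^k\|_{\rm ms}\le a\,D(x^k). \tag{3.2}$$

*Proof.* Fix $x$ and let $e=x-P_S(x)$. Since $r_j\ge0$ and $A_jP_S(x)\le b_j$,

$$\|r_j\|^2=r_j^T(A_jx-b_j)\le (A_j^Tr_j)^Te.$$

Thus $A_j^Tr_j\neq0$ whenever $r_j\ne0$. Multiplying by $\|r_j\|^2/\|A_j^Tr_j\|^2$ gives

$$\|u_j\|^2\le u_j^Te, \tag{3.3}$$

which also holds when $r_j=0$.

Let $P_j$ be the orthogonal projector onto the row space of $A_j$. This space contains $u_j$, so we may replace $e$ by $P_je$ in (3.3), and then $\|u_j\|\le\|P_je\|$. Together with $\|A_j^Tr_j\|\le\sigma_{\max}(A_j)\|r_j\|$, this yields

$$\frac{\|r_j\|}{\sigma_{\max}(A_j)}\le\|u_j\|\le\|P_je\|\le\min\Big\{\|e\|,\frac{\|A_je\|}{\sigma_{\min}(A_j)}\Big\}.$$

Square, multiply by $\pi_j$ and sum over $j$. Since $\sum_j\|r_j\|^2\ge\|e\|^2/L^2$ and $\sum_j\|A_je\|^2\le\sigma_{\max}^2(A)\|e\|^2$, we get

$$\mu_1d(x)^2\le\sum_j\pi_j\|u_j\|^2\le\mu_2d(x)^2. \tag{3.4}$$

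Any $x\notin S$ shows that $0<\mu_1\le1$, so $0\le h<1$. By (3.3) again,

$$d(x-\alpha u_j)^2\le\|e-\alpha u_j\|^2\le d(x)^2-\alpha(2-\alpha)\|u_j\|^2. \tag{3.5}$$

Now put $x=x^k$, which is independent of $i_k$, and take expectations. The first claim in (3.2) follows from (3.5) and the left half of (3.4). The second is the right half of (3.4). ∎

**Theorem 1.** *Let (1.1) be consistent, $0<\alpha<2$ and $\xi=0$. Then $\mathbb E\,d(x^{k+1})^2\le h^kd_0^2$ for all $k\ge0$.*

*Proof.* Here $x^{k+1}=z^k$, so it suffices to iterate the first inequality in (3.2). ∎

**Remark 1.** This is [11, Theorem 1]. If $h=0$, then for every $\xi$ Lemma 2 gives $z^1\in S$, and all later iterates equal $z^1$. The closed-form constants of [11] are undefined in this case, so the next two theorems take $h>0$.

**Theorem 2.** *Let (1.1) be consistent, $0<\alpha<2$, $h>0$ and $0\le\xi\le1$. Let $\rho\ge-\phi$ be the roots of $\lambda^2-(1-\xi)h\lambda-\xi h$. Then $0\le\phi\le\rho$ and $h\le\rho<1$. For all $k\ge0$,*

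$$\mathbb E\,d(x^k)^2\le B_kd_0^2,\qquad B_k:=\frac{(1+\phi)\rho^k-(1-\rho)(-\phi)^k}{\rho+\phi},$$

*and $B_{k+1}\le(1+\phi)\rho^k$.*

*Proof.* The quadratic equals $-\xi h(1-h)\le0$ at $h$ and $1-h>0$ at $1$, so $h\le\rho<1$. From $\rho\phi=\xi h$ and $\rho-\phi=(1-\xi)h$ we get $0\le\phi\le\rho$.

By (2.1) and (3.2),

$$D(x^{k+1})^2\le(1-\xi)h\,D(x^k)^2+\xi h\,D(x^{k-1})^2\qquad(k\ge1),$$

where the case $k=1$ uses $z^0=z^1$ and $x^0=x^1$. The numbers $B_k$ satisfy the same recursion with equality, and $B_0=B_1=1$. The coefficients are nonnegative, so induction gives $B_k\ge0$ and $D(x^k)^2\le B_kd_0^2$. Finally, $B_{k+1}\le B_{k+1}+\phi B_k=(1+\phi)\rho^k$. ∎

**Remark 2.** This is [11, Theorem 2]. Its first part is the bound $(1+\phi)\rho^k$, a form also found in [10, 13]. Its second part uses the constants

$$R_1=\frac{1+\phi}{\rho+\phi},\qquad R_2=\frac{1-\rho}{\rho+\phi},\qquad R_3=\rho R_1,\qquad R_4=\phi R_2,$$

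and lists $B_{k+1}$ and $B_k$ separately for even and odd $k$.

For $-1<\xi\le0$, the admissible set $Q_2$ of [11] is defined by $(1+\xi)q-\xi(1+a)<1$. With $t=-\xi$, this reads

$$0\le t<1,\qquad at<(1-q)(1-t). \tag{3.6}$$

Consider the quadratic

$$\chi(\lambda)=(\lambda-q)(\lambda-t)-at\lambda$$

and its Lucas sequence

$$p_0=0,\qquad p_1=1,\qquad p_{k+1}=(q+t+at)\,p_k-qt\,p_{k-1}. \tag{3.7}$$

**Theorem 3.** *Let (1.1) be consistent, $0<\alpha<2$, $h>0$, and let $t=-\xi$ satisfy (3.6). Then $\chi$ has roots $0\le\rho_1<\rho_2<1$, and $p_k=(\rho_2^k-\rho_1^k)/(\rho_2-\rho_1)$. For all $k\ge1$,*

$$D(x^{k+1})\le q\,(p_k-tp_{k-1})\,d_0,\qquad \|z^{k+1}-z^k\|_{\rm ms}\le aq\,p_k\,d_0. \tag{3.8}$$

*In particular, $\mathbb E\,d(x^{k+1})^2\le\rho_2^{2k}d_0^2$.*

*Proof.* By (3.6), $\chi(1)>0$, while $\chi(q)\le0$ and $\chi(t)\le0$. Hence the roots are real, $q$ and $t$ lie in $[\rho_1,\rho_2]$, and $\rho_2<1$. Also $\rho_1=qt/\rho_2\ge0$. The roots are distinct, because $\chi(q)<0$ if $t>0$, and they are $0$ and $q$ if $t=0$. The formula for $p_k$ follows.

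Put $v^k=z^k-z^{k-1}$, so that

$$x^{k+1}=z^k+tv^k,\qquad v^{k+1}=tv^k+(z^{k+1}-x^{k+1}).$$

Suppose that $\|v^k\|_{\rm ms}\le aq\,p_{k-1}d_0$ and $D(x^{k+1})\le q(p_k-tp_{k-1})d_0$. This holds for $k=1$ by (3.2), since $v^1=0$ and $x^2=z^1$. Then (2.2), (3.2) and (3.7) give

$$\|v^{k+1}\|_{\rm ms}\le t\|v^k\|_{\rm ms}+aD(x^{k+1})\le aq\,[\,tp_{k-1}+p_k-tp_{k-1}]\,d_0=aq\,p_kd_0,$$

$$D(x^{k+2})\le qD(x^{k+1})+t\|v^{k+1}\|_{\rm ms}\le q\,[\,q(p_k-tp_{k-1})+atp_k]\,d_0=q\,(p_{k+1}-tp_k)\,d_0 .$$

This proves (3.8) by induction. For the last claim, $p_k-tp_{k-1}\le p_k-\rho_1p_{k-1}=\rho_2^{k-1}$ and $q\le\rho_2$. ∎

**Remark 3.** Theorem 3 contains [11, Theorem 3]. That paper sets

$$\Pi_1=q,\qquad \Pi_2=t,\qquad \Pi_3=aq,\qquad \Pi_4=t+at.$$

In this notation $\chi(\lambda)=(\lambda-\Pi_1)(\lambda-\Pi_4)-\Pi_2\Pi_3$, so

$$\rho_{1,2}=\tfrac12\Big[\Pi_1+\Pi_4\mp\sqrt{(\Pi_1-\Pi_4)^2+4\Pi_2\Pi_3}\Big]. \tag{3.9}$$

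The remaining constants of [11] are

$$\Gamma_1=\frac{\rho_2-\Pi_4}{\Pi_3}\ge0,\qquad\Gamma_2=\frac{\rho_1-\Pi_4}{\Pi_3},\qquad\Gamma_3=\frac{\Pi_3}{\rho_2-\rho_1}>0.$$

Its two bounds, divided by $d_0$, are therefore

$$\Gamma_3(\Gamma_1\rho_2^k-\Gamma_2\rho_1^k)=p_{k+1}-\Pi_4p_k=q(p_k-tp_{k-1}),\qquad \Gamma_3(\rho_2^k-\rho_1^k)=aq\,p_k .$$

These are exactly the factors in (3.8). In [11] they bound $\mathbb E\,d(x^{k+1})$ and $\mathbb E\|z^{k+1}-z^k\|$, which are at most the left sides of (3.8) by the Cauchy–Schwarz inequality.

## 4. Worked examples

Both examples have $n=1$, $b=0$ and a single block, so the iteration is deterministic. They are not used in the proofs.

**Example 1** (dependent rows)**.** Inequality (3.4) is [11, Lemma 5]. Its upper half is derived there from

$$\|u_j\|^2\le\|r_j\|^2/\sigma_{\min}^2(A_j),$$

which is [11, Eq (3.3)]. This can fail, because $r_j$ need not lie in the range of $A_j$. For $A=(1,-1)^T$ and $x=1$, we have $r_1=(1,0)^T$, $u_1=1$ and $\sigma_{\min}^2(A)=2$, so the inequality reads $1\le\frac12$. Lemma 2 uses $\|A_je\|$ in place of $\|r_j\|$ and reaches the same constant $\mu_2$ without a rank assumption.

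**Example 2** (the sign and the start)**.** Take $A=(1,1)^T$, $L^2=\frac12$, $\alpha=\frac12$, $\xi=-\frac14$ and $x^0=1$. Then $\mu_1=\mu_2=1$ and $q=a=\frac12$, and (3.6) holds. The iteration gives $x^2=z^1=\frac12$ and $z^2=\frac14$, so both bounds in (3.8) are attained at $k=1$.

In [11, Eq (2.6)], the leading term $\Pi_1+\Pi_4$ of (3.9) is printed as $\Pi_1-\Pi_4$. With that sign, the first bound at $k=1$ would read $\frac12\le\frac18$. The root $\rho_1$ would also be negative, contrary to the statement of the theorem. So (3.9) is the intended formula.

Algorithm 2 of [11] lists $z^1=z^0$ among its inputs and then recomputes $z^1$. If $z^0$ remained a free input, then $x^2=\frac58-\frac14z^0$ could be arbitrarily far from $S$, although the bounds do not involve $z^0$. The proof in [11] uses $z^1-z^0=0$ for the computed $z^1$, and Algorithm 1 adopts this convention.

## 5. Conclusions

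For a consistent system without zero rows, $0<\alpha<2$, and $\xi\in[0,1]\cup Q_2$, the convergence bounds of [11] follow from (3.3) and two elementary inductions, once the sign and the start are read as in Section 4. They hold in mean square and for blocks of any rank. The proofs also show that $\rho\ge h$ and $\rho_2^2\ge h$. These bounds therefore do not explain the speed-up that [11] observes numerically for negative $\xi$, and we make no claim of acceleration.
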